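\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\Err}{\mathcal E}
\newcommand{\Esq}{\mathcal E_{\rm sq}}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{WISP: Width and Intrinsic-dimension Sliced Projection Bounds\\ for Comparing All Distributions at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Evaluation metrics built on the Sliced Wasserstein Distance (SWD) can reuse one set of random projections for many comparisons. The guarantee accompanying the APEX metric covers $n$-point clouds on a $k$-dimensional manifold, and asks for a number of projections proportional to $nk$. We strengthen it in two ways. Under the same covering assumption, we determine the optimal worst-case error over \emph{all} pairs of distributions on the manifold: the sample size disappears, and so does the logarithm of the tolerance. We then drop the manifold assumption and prove a Gordon-type theorem for the SWD itself, rather than its square. For every set in $\R^d$ with diameter $D$ and Gaussian width $w$, the number of random projections that is necessary and sufficient for uniform error $\varepsilon D/\sqrt d$ is of order $w^2/(\varepsilon D)^2$, up to an additive term depending on $\varepsilon$ alone. Apart from that term, preserving the distances between all distributions on a set costs only a constant factor more than preserving the distances between its points.
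\end{abstract}

\section{Introduction}
Generative models are commonly ranked by a distance between distributions of image embeddings. The APEX metric of Gallegati et al.~\cite{apex} uses the SWD~\cite{rabin}, estimated from $L$ random projections. When models are selected or tuned against fixed projections, the distributions being compared depend on those projections. The estimate must then be accurate for all comparisons simultaneously.

The main theorem of~\cite{apex} addresses this need. Suppose that the embeddings lie on a manifold $\M\subset\R^d$ of diameter $D$ whose covering numbers, with centers in $\M$, satisfy
\begin{equation}\label{eq:cover}
\mathcal N(\M,r)\le (AD/r)^k\qquad(0<r\le D)
\end{equation}
for some $A,k\ge1$. Its proof shows that
\begin{equation}\label{eq:apex}
L\ge\frac{2D^4}{\xi^2}\Big[2nk\log\frac{16AD^2}{\xi}+\log\frac2\delta\Big]
\end{equation}
projections give error at most $\xi$ on the squared SWD, for all pairs of $n$-point clouds, with probability $1-\delta$.

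Three limitations remain. First, the bound grows with $n$ and says nothing about population distributions. Second, assumption~\eqref{eq:cover} is fragile: any thickening of $\M$, however thin, forces $k\ge d$. Third, passing from the squared SWD to the distance itself turns the second power of the tolerance into a fourth power. We address all three:
\begin{itemize}
\item[--] Under~\eqref{eq:cover}, we prove an error bound over all pairs of distributions, with optimal dependence on $L,k,A,D$ and $d$ (Theorem~\ref{thm:1}).
\item[--] For an arbitrary bounded support, we bound the error on the unsquared SWD by the Gaussian width, with no logarithmic loss, plus a remainder that does not depend on the shape of the support (Theorem~\ref{thm:2}).
\item[--] We show that the Gaussian width term is necessary for every support (Theorem~\ref{thm:3}).
\end{itemize}
Section~\ref{sec:rel} reviews earlier work, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:disc} discusses their sharpness and limits. Proofs are in the appendices.

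\section{Related Work}\label{sec:rel}
Two lines of research meet here: Monte Carlo estimation of the SWD, and random dimension reduction.

For a fixed pair of distributions, Nadjahi et al.~\cite{nadjahi} bound the Monte Carlo error by the variance over directions. Xu and Huang~\cite{xu} and Nietert et al.~\cite{nietert} obtain bounds that improve with the ambient dimension. Recent analyses of sketches~\cite{akbari} and of structured directions~\cite{clement} also treat the direction error one pair at a time. Tanguy et al.~\cite{tanguy} prove uniform convergence and a central limit theorem over compact sets of clouds of a fixed size. The closest uniform non-asymptotic bound that we know is~\eqref{eq:apex}.

For Dirac masses, our question is that of preserving Euclidean distances. Gordon's theorem~\cite{gordon} and the matrix deviation inequality~\cite{liaw} answer it in terms of the Gaussian width. Bartl and Mendelson~\cite{bm1,bm2} describe the coordinates of $Gx$, for a Gaussian matrix $G$, uniformly over single vectors $x$. Our Lemma~\ref{lem:bool} is a simple relative of the chaining over half-spaces in~\cite{bm1}. That paper also shows that the uniform error over half-spaces is not controlled by the Gaussian width, so Theorem~\ref{thm:2} needs a different method. Moreover, each slice has its own optimal matching, which makes the SWD a non-convex function of many projected points.

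Our method uses several existing ideas. The identity between Gaussian width and integrated least-squares risk is due to Pathak and Zhivotovskiy~\cite{pz}. Zadik~\cite{zadik} combined such an identity with the I-MMSE formula~\cite{gsv} to prove the majorizing measure theorem. Chaining with mutual information comes from Asadi et al.~\cite{asadi}, and our recursion of log-moment generating functions is the Parisi recursion of spin glass theory~\cite{guerra}. What we add is a fixed-point choice of the observation channel, which lets these tools handle many points at once without a loss in the width term.

\section{The WISP bounds}\label{sec:main}
Let $\M\subset\R^d$, $d\ge2$, be a bounded Borel set of diameter $D>0$, and let $\mathcal P(\M)$ be the set of probability measures on it. Write $\mu_\theta$ for the law of $\ip\theta x$ when $x\sim\mu$. For independent uniform directions $\theta,\theta_1,\dots,\theta_L\in\mathbb S^{d-1}$, the \textbf{Sliced Wasserstein Distance} and its estimate are given by
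\[
SW_2(\mu,\nu)^2=\E\,\W_2(\mu_\theta,\nu_\theta)^2,\qquad
\widehat{SW}_2(\mu,\nu)^2=\frac1L\sum_{l=1}^L\W_2(\mu_{\theta_l},\nu_{\theta_l})^2 .
\]
We study the \textbf{uniform errors}
\[
\Esq=\sup_{\mu,\nu\in\mathcal P(\M)}\big|\widehat{SW}_2^{\,2}-SW_2^2\big|,\qquad
\Err=\sup_{\mu,\nu\in\mathcal P(\M)}\big|\widehat{SW}_2-SW_2\big| .
\]
The \textbf{Gaussian width} of $\M$ is $w=w(\M)=\E\sup_{x\in\M}\ip gx$, where $g\sim N(0,I_d)$. Throughout, $c,C>0$ are universal constants that may change from line to line.

\subsection{How many projections are needed}
We begin with the setting of~\cite{apex}.

\begin{theorem}\label{thm:1}
Assume~\eqref{eq:cover}, let $0<\delta<1$, and put $K=k\log(eA)+\log(1/\delta)$. With probability at least $1-\delta$,
\[
\Esq\le C\,\frac{D^2}{d}\Big(\sqrt{\frac KL}+\frac KL\Big).
\]
In particular, $\Esq\le\xi$ with this probability whenever
\begin{equation}\label{eq:new}
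L\ge C\,\Big[k\log(eA)+\log\frac1\delta\Big]\max\Big\{\frac{D^4}{d^2\xi^2},\ \frac{D^2}{d\,\xi}\Big\}.
\end{equation}
\end{theorem}

The next result makes no geometric assumption and concerns the distance itself.

\begin{theorem}\label{thm:2}
For every $\M$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\Err\le\frac{C}{\sqrt d}\bigg(\frac{w+D\sqrt{\log(1/\delta)}}{\sqrt L}+\frac{D\log(eL)}{L^{1/10}}\bigg).
\]
If the supremum defining $\Err$ is restricted to $n$-point clouds, the last term in the parentheses may be replaced by $Dn\log(enL)/\sqrt L$.
\end{theorem}

The width term cannot be reduced for any support.

\begin{theorem}\label{thm:3}
There is a universal $c_0>0$ such that, for every $\M$ and $L$, with probability at least $c_0$,
\[
\Esq\ge\frac cd\Big(\frac{Dw}{\sqrt L}+\frac{w^2}{L}\Big)
\qquad\text{and}\qquad
\Err\ge\frac{c\,w}{\sqrt{dL}} .
\]
\end{theorem}

The three theorems are proved in Appendices~\ref{app:1}, \ref{app:2} and~\ref{app:3}. The supremum of $SW_2$ on $\mathcal P(\M)$ is $D/\sqrt d$, which is therefore the natural unit for the error. Solving the last two theorems for $L$, and using $w\ge D/\sqrt{2\pi}$, gives the following.

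\begin{corollary}\label{cor}
For $0<\varepsilon<1$, let $L^*$ be the least $L$ such that $\Err\le\varepsilon D/\sqrt d$ with probability at least $1-c_0/2$. For every $\M$,
\[
c\,\frac{w^2}{\varepsilon^2D^2}\ \le\ L^*\ \le\ C\,\frac{w^2}{\varepsilon^2D^2}+C\,\frac{\log^{10}(e/\varepsilon)}{\varepsilon^{10}} .
\]
\end{corollary}

\section{Results and Discussion}\label{sec:disc}
\paragraph{Comparison with the APEX bound.}
Only $\xi\le D^2$ is of interest. In this range, and up to a universal constant, \eqref{eq:new} divides the geometric term of~\eqref{eq:apex} by at least $nd$, and by $nd^2$ when $\xi\le D^2/d$. It also removes the logarithm of the tolerance and covers all distributions. The powers of $d$ reflect the scale of the SWD, as they do for a fixed pair. The removal of $n$ is the structural gain.

\paragraph{Sharpness.}
For an integer $k\ge1$ and $A\ge2$, let $\M$ be the product of the unit ball of $\R^k$ with a set of $\lfloor(A/2)^k\rfloor$ orthonormal vectors, placed in any $\R^d$ large enough to contain it. Then $2\le D\le\sqrt6$, and~\eqref{eq:cover} holds because the ball has an $r$-net of size $(1+2/r)^k\le(2D/r)^k$. Also $w^2\ge ck\log(eA)$. Theorem~\ref{thm:3} thus matches Theorem~\ref{thm:1} for every $L$, at any fixed $\delta<c_0$.

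\paragraph{Beyond manifolds.}
The $r$-neighbourhood of $\M$ has width at most $w+r\sqrt d$, so Theorem~\ref{thm:2} survives the thickening that destroys~\eqref{eq:cover}. For example, the $d^{-1/2}$-neighbourhood of a unit segment needs a number of projections depending on $\varepsilon$ alone, although~\eqref{eq:cover} requires $k\ge d$. Under~\eqref{eq:cover}, Dudley's inequality gives $w^2\le CD^2k\log(eA)$. The intrinsic dimension is then multiplied by $\varepsilon^{-2}$ in Corollary~\ref{cor}, whereas taking square roots in Theorem~\ref{thm:1} would multiply it by $\varepsilon^{-4}$.

\paragraph{Limitations.}
The two sides of Corollary~\ref{cor} match when $w/D\ge\varepsilon^{-4}\log^5(e/\varepsilon)$. We do not know whether the additive term can be removed, and we do not claim that its exponent is optimal. The lower bound concerns independent uniform directions. We have not tracked constants or run experiments.

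\section{Conclusions}
The number of random projections needed for a uniformly accurate SWD can be bounded from the support alone, whatever the number of samples. We found its optimal order for the squared SWD under the covering assumption. For the distance itself, we showed that the Gaussian width determines it on every support, up to a term depending only on the accuracy. Deciding whether that term is necessary is the natural next step.

\appendix
\section{Proof of Theorem 1}\label{app:1}
\textbf{Theorem 1} (restated). \emph{Under~\eqref{eq:cover}, $\Esq\le C(D^2/d)(\sqrt{K/L}+K/L)$ with probability at least $1-\delta$.}

\medskip
We first fix conventions and prove two lemmas that also serve for Theorem~\ref{thm:2}.

\begin{remark}[Normalization]
By scaling we take $D=1$ in all proofs. Considering pairs of points gives $w\ge1/\sqrt{2\pi}$, so constants and $\sqrt w$ can be absorbed into $Cw$. Translating $\M$ changes neither the distances nor $w$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.
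\end{remark}

\begin{remark}[Gaussian Directions]
Let $G\in\R^{L\times d}$ be a standard Gaussian matrix with rows $g_l$, and take $\theta_l=g_l/|g_l|$. Define the pseudometrics $\rho_G$ and $\rho$ by
\[
\rho_G(\mu,\nu)^2=\frac1L\sum_l\W_2(\mu_{g_l},\nu_{g_l})^2,\qquad \rho^2=\E\rho_G^2=d\,SW_2^2\le1 .
\]
Put $Z_{\rm sq}=\sup_{\mu,\nu}|\rho_G^2-\rho^2|$ and $Z=\sup_{\mu,\nu}|\rho_G-\rho|$. After a translation making $0\in\M$, we have $\W_2(\mu_g,\mu_{g'})\le|g-g'|$. Hence $G\mapsto\rho_G(\mu,\nu)$ is $2/\sqrt L$-Lipschitz.
\end{remark}

\begin{remark}[Gaussian Tools]
For a locally Lipschitz function $f$ of a standard Gaussian vector and $q\ge1$, the Maurey--Pisier inequality~\cite{pisier} gives
\begin{equation}\label{eq:mp}
\|f-\E f\|_q\le C\sqrt q\,\big\||\nabla f|\big\|_q .
\end{equation}
We also use the Sudakov--Fernique inequality with a drift~\cite{vitale}: of two Gaussian processes with the same mean function, the one whose increments all have larger variance has the larger expected supremum.
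\end{remark}

\begin{lemma}\label{lem:chevet}
Let $T\subset\R^d$ lie in the centered ball of radius $r$, and let $\tau\ge0$. Then
\[
\Big\|\sup_{x\in T}\operatorname{dist}\big(Gx,[-\tau,\tau]^L\big)\Big\|_2\le C\big(w(T)+r+r\sqrt L\,e^{-\tau^2/(8r^2)}\big).
\]
\end{lemma}
\begin{proof}
The distance equals $\sup_{|u|\le1}(\ip u{Gx}-\tau\sum_l|u_l|)$. Since
$\|ux^\top-u'x'^\top\|_F^2\le2|x-x'|^2+2r^2|u-u'|^2$,
we may compare with the process $\sqrt2\ip gx+\sqrt2r\ip zu-\tau\sum_l|u_l|$, where $g,z$ are independent standard Gaussian vectors. Its expected supremum is at most
\[
\sqrt2\,w(T)+\big(L\,\E(\sqrt2r|z_1|-\tau)_+^2\big)^{1/2}\le\sqrt2\,w(T)+Cr\sqrt L\,e^{-\tau^2/(8r^2)} .
\]
The supremum in the statement is $r$-Lipschitz in $G$, so~\eqref{eq:mp} concludes.
\end{proof}

We record two consequences. Let $\mathcal C$ be the closed convex hull of $\M$. The set $\mathcal C-\mathcal C$ has width $2w$, so
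\begin{equation}\label{eq:S}
S_r:=\sup\{|Gv|:v\in\mathcal C-\mathcal C,\ |v|\le r\}\quad\text{satisfies}\quad\|S_r\|_2\le C(w+r\sqrt L).
\end{equation}
Using one coupling in all slices shows that $\rho_G\le S_1/\sqrt L$.

Next, suppose that $|x|\le3$ on $\M$. Define $\rho_G^\tau,\rho^\tau$ like $\rho_G,\rho$, but with every projection clipped to $[-\tau,\tau]$. Let $T_\tau$ be the supremum in Lemma~\ref{lem:chevet} for $T=\M$. The triangle inequality and the Gaussian tail bound give, for all pairs,
\begin{equation}\label{eq:clip}
|\rho_G-\rho_G^\tau|\le\frac{2T_\tau}{\sqrt L},\qquad
|\rho-\rho^\tau|\le Ce^{-\tau^2/72},\qquad
\|T_\tau\|_2\le C\big(w+\sqrt L\,e^{-\tau^2/72}\big).
\end{equation}

\begin{lemma}\label{lem:red}
Let $q=1+\log(1/\delta)$. Each of the bounds
\[
d\,\Esq\le C\Big(\E Z_{\rm sq}+\sqrt{\frac qL}+\frac{w^2+q}L\Big),\qquad
\sqrt d\,\Err\le C\Big(\E Z+\sqrt{\frac qL}\Big)
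\]
holds with probability at least $1-\delta$. This remains true if all suprema are restricted to a fixed family of pairs.
\end{lemma}
\begin{proof}
The radii $|g_l|$ are independent of $\Theta=(\theta_l)$, so $\E[\rho_G^2\mid\Theta]=d\,\widehat{SW}_2^{\,2}$. Given $\Theta$, $\rho_G$ is an $L^{-1/2}$-Lipschitz function of the radii, which are distributed as norms of independent Gaussian vectors. Its conditional variance is thus at most $C/L$. Therefore
\[
d\,\Esq\le\E[Z_{\rm sq}\mid\Theta],\qquad \sqrt d\,\Err\le\E[Z\mid\Theta]+C/\sqrt L .
\]
We have $|\nabla Z|\le2/\sqrt L$ and $|\nabla Z_{\rm sq}|\le4S_1/L$. By~\eqref{eq:mp} and~\eqref{eq:S}, $\|S_1\|_q\le C(w+\sqrt L+\sqrt q)$. Jensen's inequality and~\eqref{eq:mp} now give the stated bounds for $\|d\,\Esq\|_q$ and $\|\sqrt d\,\Err\|_q$. Finally, a random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$.
\end{proof}

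For a class $\mathcal F$ of functions on $\R^d$, let $\Rad(\mathcal F)=\E\sup_{f\in\mathcal F}|L^{-1}\sum_l\epsilon_lf(g_l)|$, with independent uniform signs $\epsilon_l$. This quantity is unchanged by taking convex hulls. By symmetrization, $2\Rad(\mathcal F)$ bounds the expected uniform deviation of empirical means from expectations. We need two more standard facts.
\begin{itemize}
\item[--] \emph{Bernstein's maximal inequality}~\cite{blm}. For $N$ functions bounded by $1$, with second moments at most $\sigma^2$, one has $\Rad\le C\sigma\sqrt{\log(2N)/L}+C\log(2N)/L$.
\item[--] \emph{Contraction}~\cite{maurer}. If $h:\R^2\to\R$ is $\lambda$-Lipschitz and $h(0)=0$, then
$\Rad\{h(f_1,f_2):f_i\in\mathcal F_i\}\le C\lambda(\Rad(\mathcal F_1)+\Rad(\mathcal F_2))$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $\kappa=k\log(eA)$ and $a=\sqrt{\kappa/L}$. Dudley's inequality gives $w\le C\int_0^1\sqrt{k\log(A/r)}\,dr\le C\sqrt\kappa$. By Lemma~\ref{lem:red}, it suffices to show $\E Z_{\rm sq}\le C(a+a^2)$. For $a\ge1/2$ this follows from $Z_{\rm sq}\le1+S_1^2/L$. So assume $a<1/2$, and translate $\M$ so that $1\le|x|\le3$ on it.

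We proceed in three steps: (i) we pass to a finite support and bounded projections; (ii) we control Boolean combinations of half-spaces; (iii) we express the transport cost through such combinations.

\paragraph{Step (i)}
For $j\ge0$, let $\mathcal A_j\subset\M$ be a $2^{-j}$-net with $\log|\mathcal A_j|\le\kappa(1+j)$, and let $\pi_j$ be a measurable nearest-point map onto it. Let $J$ be the least integer with $2^{-J}\le a$, and put $\tau^2=72\log(1/a)$.

Pushing both measures forward by $\pi_J$ changes $\rho$ by at most $2a$, and $\rho_G$ by at most $2S_a/\sqrt L$. Now clip at $\tau$. By~\eqref{eq:S} and~\eqref{eq:clip}, the total change in either distance is bounded, uniformly over pairs, by a variable of $L^2$ norm at most $Ca$. Since $\|S_1\|_2\le C\sqrt L$, Cauchy--Schwarz yields
\begin{equation}\label{eq:finite}
\E Z_{\rm sq}\le Ca+\E\sup_{\mu,\nu\in\mathcal P(\mathcal A_J)}\big|(\rho_G^\tau)^2-(\rho^\tau)^2\big| .
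\end{equation}

\paragraph{Step (ii)}
Fix $\Phi:\{0,1\}^m\to\{0,1\}$, thresholds $t_i\in\R$ and signs $\sigma_i$. For $x\in\M^m$ let
\[
f_x(g)=\Phi\big(\mathbf 1\{\sigma_1\ip g{x_1}>t_1\},\dots,\mathbf 1\{\sigma_m\ip g{x_m}>t_m\}\big).
\]
\begin{lemma}\label{lem:bool}
If $\E f_x\le p$ for all $x\in\M^m$, then
\[
\Rad\{f_x:x\in\mathcal A_J^m\}\le Cp^{1/4}m^{3/4}a+Cma^2\log^2(e/a).
\]
\end{lemma}
To prove this, let $y,y'\in\M$. Since $|y|\ge1$, a given threshold separates $\ip gy$ from $\ip g{y'}$ with probability at most $h+|y-y'|/h$ for every $h>0$. This probability is therefore at most $2|y-y'|^{1/2}$.

For $x\in\mathcal A_J^m$ write $f_x=\sum_{j=0}^J(f_{\pi_jx}-f_{\pi_{j-1}x})$, where $\pi_j$ acts coordinatewise and $f_{\pi_{-1}x}=0$. The $j$th increment is bounded by $1$ and ranges over at most $e^{2m\kappa(1+j)}$ functions. Its second moment is at most
\[
\min\{2p,\ Cm2^{-j/2}\}\le C(pm)^{1/2}2^{-j/4}.
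\]
By Bernstein's maximal inequality, it contributes at most $Cp^{1/4}m^{3/4}2^{-j/8}\sqrt{1+j}\,a+Cm(1+j)a^2$. Summing over $j\le J$ proves the lemma.

\paragraph{Step (iii)}
Fix $g$, and let $(U,V)$ be the monotone coupling of the clipped projections of $\mu$ and $\nu$. Their transport cost is $\E U^2+\E V^2-2\E UV$, with expectations over the coupling. The first two terms are instances of $\E UV$ with equal measures. By~\eqref{eq:finite} and symmetrization, it remains to prove $\Rad\{g\mapsto\E UV\}\le Ca$.

For $s,t\in[0,\tau)$ put $u_s^\pm=\mu\{x:\pm\ip gx>s\}$ and $v_t^\pm=\nu\{y:\pm\ip gy>t\}$. The layer-cake formula and monotonicity of the coupling give
\begin{equation}\label{eq:layer}
\E UV=\int_0^\tau\!\!\int_0^\tau\Big[u_s^+\wedge v_t^++u_s^-\wedge v_t^--(u_s^++v_t^--1)_+-(u_s^-+v_t^+-1)_+\Big]ds\,dt .
\end{equation}
By symmetry consider $s\le t$. Since $(u+v-1)_+=v-(1-u)\wedge v$, we need only bound $\Rad\{v\}$ and $\Rad\{u\wedge v\}$. Here $v$ is one of $v_t^\pm$, $u$ is one of $u_s^\pm,1-u_s^\pm$, and the classes are indexed by $\mu,\nu\in\mathcal P(\mathcal A_J)$.

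To avoid a logarithmic loss, the bound must decay in $t$. For an integer $m\ge2$ and $\eta=1/m$, write
\begin{equation}\label{eq:split}
u\wedge v=(u\wedge\eta)\wedge v+\Big(\frac{uv}{v\vee\eta}\wedge v-\eta\Big)_+ .
\end{equation}
The function $\psi(u)=\eta(1-(1-u)^m)$ is increasing on $[0,1]$, with derivative at least $1/e$ on $[0,\eta]$. So the first term of~\eqref{eq:split} is a $C$-Lipschitz function of $(\psi(u),v)$. The second is a $Cm$-Lipschitz function of $(uv,v)$ on the triangle $0\le uv\le v\le1$. Both functions vanish at the origin and extend to $\R^2$ with the same Lipschitz constants. Contraction gives
\[
\Rad\{u\wedge v\}\le\frac Cm\,\Rad\{1-(1-u)^m\}+Cm\big(\Rad\{uv\}+\Rad\{v\}\big).
\]
Now $1-(1-u)^m$ is the $\mu^{\otimes m}$-average of the indicator of a union of $m$ half-spaces, so Lemma~\ref{lem:bool} applies with $p=1$. Similarly, $uv$ and $v$ are averages of indicators of intersections of at most two half-spaces, and the lemma applies with $p=e^{-t^2/18}$. Thus
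\[
\Rad\{v\}+\Rad\{u\wedge v\}\le Ca\big(m^{-1/4}+me^{-t^2/72}\big)+Cma^2\log^2(e/a).
\]
Choose $m=\lceil2e^{t^2/200}\rceil$. Then $m\le3a^{-0.36}$, and the right side is at most $Cae^{-t^2/800}+Ca^{3/2}$. Integrating over $0\le s\le t\le\tau$ in~\eqref{eq:layer} gives $Ca+C\tau^2a^{3/2}\le Ca$, as required.
\end{proof}

\section{Proof of Theorem 2}\label{app:2}
\textbf{Theorem 2} (restated for $D=1$). \emph{With probability at least $1-\delta$,
\[
\sqrt d\,\Err\le C\big(w+\sqrt{\log(1/\delta)}\big)/\sqrt L+CL^{-1/10}\log(eL).
\]
For $n$-point clouds the last term may be replaced by $Cn\log(enL)/\sqrt L$.}

\medskip
Translate so that $0\in\M$. For $m\ge1$, let $\X$ be the set of $d\times m$ matrices with all columns in $\mathcal C/\sqrt m$. It is compact and convex, contains $0$, and has Frobenius diameter $1$. The main work is the following estimate, in which the number of points enters only additively.

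\begin{proposition}\label{prop}
Let $F:\R^{L\times m}\to\R$ be $1$-Lipschitz for the Frobenius norm, and put $\bar F(X)=\E F(GX)$ for deterministic $X$. Then
\[
\E\sup_{X\in\X}|F(GX)-\bar F(X)|\le C\big(w+m\log(emL)\big).
\]
\end{proposition}

\begin{remark}[Information-theoretic Tools]
Let $I$ denote mutual information in nats, and let $\Gamma$ be a standard Gaussian vector. We use three known results.
\begin{itemize}
\item[--] \emph{Donsker--Varadhan}~\cite{blm}. If $\E e^{\zeta(G,\omega)}\le1$ for every deterministic $\omega$, then $\E\zeta(G,\Omega)\le I(G;\Omega)$ for every random $\Omega$.
\item[--] \emph{I-MMSE}~\cite{gsv}. If $V$ is bounded and independent of $\Gamma$, then
\[
I(V;\beta V+\Gamma)=\int_0^\beta b\,\E\big|V-\E[V\mid bV+\Gamma]\big|^2\,db .
\]
\item[--] \emph{Talagrand's transport inequality, in dual form}~\cite{tal,bg}. For Lipschitz $f$ and $\beta>0$,
\begin{equation}\label{eq:T2}
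\frac1\beta\log\E e^{\beta f(\Gamma)}\le\E\sup_h\Big[f(\Gamma+h)-\frac{|h|^2}{2\beta}\Big].
\end{equation}
\end{itemize}
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop}]
Set
\[
N=emL,\qquad \ell=\log N,\qquad \eta=N^{-3},\qquad J=\lceil\log_2(2L)\rceil,\qquad \beta_j=2^jm\ell\quad(0\le j\le J).
\]
Then $J\le C\ell$ and $mL\le\beta_J\le4N^2$. Appending zero coordinates to $\M$ changes neither side of the claim, so we assume $d\ge mJ$.

There are four steps: (i) we approximate each $X$ by least squares from noisy observations; (ii) we choose the observation channel so that the errors are small in operator norm; (iii) we bound the information that these approximations of the maximizer carry about $G$; (iv) we chain along them.

\paragraph{Step (i)}
Let $\mathcal B$ be the compact set of symmetric $m\times m$ matrices with $B\succeq m^{-1/2}I_m$ and $\tr B^2\le2$. Let $\Gamma\in\R^{d\times m}$ be standard Gaussian. For $X\in\X$, $B\in\mathcal B$ and $b>0$, let $\Delta=\Delta(X,B,b,\Gamma)$ be the unique maximizer of
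\begin{equation}\label{eq:ls}
\ip\Gamma{\Delta B}-\frac b2\|\Delta B\|_F^2\qquad\text{over }\Delta\in\X-X .
\end{equation}
Equivalently, $(X+\Delta)B$ is the Euclidean projection of $XB+\Gamma/b$ onto $\X B$. In particular, $X+\Delta$ is determined by $b$, $B$ and the observation $bXB+\Gamma$.

For any $m\times m$ matrix $Q$, maximizing column by column gives
\begin{equation}\label{eq:col}
\E\sup_{X'\in\X}\ip{\Gamma Q}{X'}=\frac w{\sqrt m}\sum_{i=1}^m|Qe_i|\le w\|Q\|_F .
\end{equation}
We now use the area argument of~\cite{pz,zadik}. The maximum value $\varphi(b)$ of~\eqref{eq:ls} is nonnegative and convex in $b$, with derivative $-\frac12\|\Delta B\|_F^2$. Hence $r_{X,B}(b)=\E\|\Delta B\|_F^2$ is nonincreasing, and by~\eqref{eq:col},
\begin{equation}\label{eq:area}
\int_0^\infty r_{X,B}(b)\,db\le2\,\E\varphi(0)\le3w,\qquad\text{so}\qquad\sum_{j=1}^J\beta_jr_{X,B}(\beta_j)\le6w .
\end{equation}

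\paragraph{Step (ii)}
Let $\Gamma_1,\dots,\Gamma_J$ be independent copies of $\Gamma$, independent of $G$. Let $\Xi(X,B)\in\R^{Jd\times m}$ be the vertical stack of the matrices $\sqrt{\beta_j}\,\Delta(X,B,\beta_j,\Gamma_j)$, $1\le j\le J$. Fix a Frobenius $\eta$-net $\mathcal B_0\subset\mathcal B$ with $\log|\mathcal B_0|\le Cm^2\ell$. We claim that every $X\in\X$ has some $B(X)\in\mathcal B_0$ with
\begin{equation}\label{eq:op}
\E\|\Xi(X,B(X))\|_{\rm op}^2\le C(w+m).
\end{equation}

We first check stability in $B$. Let $\Delta,\Delta'$ be the maximizers for $B,B'\in\mathcal B$. Both objectives are $(b/m)$-strongly concave, and adding the two optimality inequalities gives
\[
\frac bm\|\Delta-\Delta'\|_F^2\le\ip{\Gamma(B-B')}{\Delta-\Delta'}+3b\|B-B'\|_F .
\]
As $\Delta-\Delta'\in\X-\X$, \eqref{eq:col} implies
\begin{equation}\label{eq:stab}
\E\|\Xi(X,B)-\Xi(X,B')\|_F^2\le m(2wJ+6\beta_J)\|B-B'\|_F .
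\end{equation}
In particular, $\Sigma(B)=\E\,\Xi(X,B)^\top\Xi(X,B)$ is continuous in $B$.

Let $\mathcal D=\{P\succeq0:\tr P=1\}$, and put $B_P=(P+I_m/m)^{1/2}\in\mathcal B$ for $P\in\mathcal D$. The correspondence
\[
P\longmapsto\operatorname*{argmax}_{P'\in\mathcal D}\ \tr\big(P'\Sigma(B_P)\big)
\]
has a closed graph and nonempty convex values in the compact convex set $\mathcal D$. By Kakutani's theorem it has a fixed point $P$. For this $P$, \eqref{eq:area} gives
\[
\lambda_{\max}(\Sigma(B_P))=\tr\big(P\Sigma(B_P)\big)\le\tr\big(B_P^2\Sigma(B_P)\big)=\sum_{j=1}^J\beta_jr_{X,B_P}(\beta_j)\le6w .
\]

Projection onto a convex set is nonexpansive and $\|B_P^{-1}\|_{\rm op}\le\sqrt m$. So the $j$th block of $\Xi=\Xi(X,B_P)$ is Lipschitz in $\Gamma_j$ with constant $\sqrt{m/\beta_j}\le1$. By~\eqref{eq:mp}, $\big\||\Xi u|\big\|_{2m}\le\sqrt{6w}+C\sqrt m$ for each unit vector $u\in\R^m$. The operator norm is at most twice the maximum of $|\Xi u|$ over a $1/2$-net of at most $5^m$ unit vectors. Taking this maximum costs a factor $\sqrt5$ in $L^{2m}$, so $\E\|\Xi\|_{\rm op}^2\le C(w+m)$.

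Let $B(X)$ be a point of $\mathcal B_0$ within $\eta$ of $B_P$. The right side of~\eqref{eq:stab} is then at most $Cw$, and~\eqref{eq:op} follows.

\paragraph{Step (iii)}
The process $F(GX)-\bar F(X)$ is continuous in $X$ and vanishes at $0$, and we may replace $F$ by $-F$. It therefore suffices to bound its expected maximum, without absolute values, over an arbitrary finite subset of $\X$ containing $0$. From now on $X=X(G)$ is a measurable maximizer over that subset. Put
\[
B=B(X),\qquad Y_j=\beta_jXB+\Gamma_j,\qquad \Delta_j=\Delta(X,B,\beta_j,\Gamma_j),\qquad X_j=X+\Delta_j
\]
for $1\le j\le J$, together with $X_0=0$ and $\Delta_0=-X$. Recall that $X_j$ is a function of $(B,Y_j)$.

Let $I_j=I(X;Y_j\mid B)$. The posterior mean has no larger squared error than least squares. So I-MMSE, applied conditionally on $B$, gives $I_j\le\int_0^{\beta_j}b\,\E r_{X,B}(b)\,db$. Since $\sum_{j:\beta_j\ge b}b/\beta_j\le2$, \eqref{eq:area} yields
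\begin{equation}\label{eq:I}
\sum_{j=1}^J I_j/\beta_j\le6w .
\end{equation}

Apply Gram--Schmidt to the columns of $X_1,\dots,X_J$ in order. Whenever a column lies in the span already constructed, use instead the first coordinate vector outside that span. This produces $U=(U_1,\dots,U_J)$ with orthonormal columns. Each $U_j\in\R^{d\times m}$ depends only on $X_1,\dots,X_j$, and the columns of $X_j$ lie in the span of $U_1,\dots,U_j$. Thus
\[
X_J=\sum_{j=1}^JU_jR_j,\qquad R_j=U_j^\top X_J=U_j^\top(\Delta_J-\Delta_{j-1}),\qquad\|R_j\|_F\le1 .
\]
For any sequence $R=(R_j)$ of $m\times m$ matrices, let $\Lambda(R)=\lambda_{\max}(\sum_{j=1}^J\beta_jR_j^\top R_j)$. In our case $R_j^\top R_j\preceq2\Delta_J^\top\Delta_J+2\Delta_{j-1}^\top\Delta_{j-1}$, so
\[
\sum_{j=1}^J\beta_jR_j^\top R_j\preceq4\sum_{j=0}^J\beta_j\Delta_j^\top\Delta_j,
\qquad\text{and hence}\qquad
\Lambda(R)\le4\beta_0+4\|\Xi(X,B)\|_{\rm op}^2 .
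\]

Round each $R_j$ to a point $\tilde R_j$ of a fixed $\eta$-net of the Frobenius unit ball. We can choose the net so that $\tilde R=(\tilde R_j)$ takes at most $e^{Cm^2\ell^2}$ values. We have $\Lambda(\tilde R)\le2\Lambda(R)+4\beta_J\eta^2$. The $\Gamma_j$ are independent of $X$, so~\eqref{eq:op} applies conditionally on $X$ and gives
\begin{equation}\label{eq:Lam}
\E\Lambda(\tilde R)\le C(w+m\ell).
\end{equation}

Finally, let $\Omega_j=(\tilde R,U_1,\dots,U_j)$, which is a function of $(\tilde R,B,Y_1,\dots,Y_j)$. Given $X$, the $Y_i$ are independent of each other and of $G$. The chain rule and data processing give
\[
I(G;\Omega_j)\le Cm^2\ell^2+\log|\mathcal B_0|+I(X;Y_1,\dots,Y_j\mid B)\le Cm^2\ell^2+\sum_{i\le j}I_i .
\]
With~\eqref{eq:I} and $\sum_{j\ge i}1/\beta_j\le2/\beta_i$, we obtain
\begin{equation}\label{eq:info}
\sum_{j=1}^J\frac{I(G;\Omega_j)}{\beta_j}\le C(w+m\ell).
\end{equation}

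\paragraph{Step (iv)}
Let $G_1',\dots,G_J'\in\R^{L\times m}$ be new independent standard Gaussian matrices, and let $\E'$ denote expectation over them. For a deterministic sequence $R$, define $1$-Lipschitz functions by
\[
F_J^R=F,\qquad F_{j-1}^R(H)=\frac1{\beta_j}\log\E'\exp\big(\beta_jF_j^R(H+G_j'R_j)\big).
\]
Apply~\eqref{eq:T2} at each level and move the suprema inside the expectations:
\begin{align}
F_0^R(0)&\le\E'\sup_{h_1,\dots,h_J}\Big[F\Big(\sum_j(G_j'+h_j)R_j\Big)-\sum_j\frac{\|h_j\|_F^2}{2\beta_j}\Big]\nonumber\\
&\le\E'F\Big(\sum_jG_j'R_j\Big)+\frac{\Lambda(R)}2 .\label{eq:parisi}
\end{align}
The second line uses $\|\sum_jh_jR_j\|_F^2\le\Lambda(R)\sum_j\|h_j\|_F^2/\beta_j$.

Put $H_0=0$, $H_j=\sum_{i\le j}GU_i\tilde R_i$, and $\zeta_j=F_j^{\tilde R}(H_j)-F_{j-1}^{\tilde R}(H_{j-1})$. Then $\zeta_j$ is a function of $(G,\Omega_j)$. If $\Omega_j$ is replaced by a deterministic value, the matrices $GU_1,\dots,GU_j$ are independent and standard Gaussian, and the recursion gives $\E e^{\beta_j\zeta_j}=1$. For the actual $\Omega_j$, Donsker--Varadhan therefore gives $\E\zeta_j\le I(G;\Omega_j)/\beta_j$. Since $F(H_J)=F_0^{\tilde R}(0)+\sum_j\zeta_j$, the bounds \eqref{eq:Lam}, \eqref{eq:info} and~\eqref{eq:parisi} yield
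\begin{equation}\label{eq:core}
\E F(H_J)\le\E\,\E'F\Big(\sum_jG_j'\tilde R_j\Big)+C(w+m\ell).
\end{equation}

We next undo the rounding. For deterministic $U$, one has $\E e^{\|GU\|_F^2/4}=2^{LmJ/2}$. For our $U$, Donsker--Varadhan and~\eqref{eq:info} then give
\[
\E\|GU\|_F^2\le4I(G;\Omega_J)+2LmJ\le CN^4w .
\]
Hence $\E\|H_J-GX_J\|_F\le\eta\sqrt J\,\E\|GU\|_F\le Cw$. On the other side, $\E'\|\sum_jG_j'(\tilde R_j-R_j)\|_F\le\eta\sqrt{LJ}\le C$, and $\E'F(\sum_jG_j'R_j)=\bar F(X_J)$. So~\eqref{eq:core} becomes
\[
\E\big[F(GX_J)-\bar F(X_J)\big]\le C(w+m\ell).
\]

It remains to replace $X_J$ by $X$. By~\eqref{eq:area}, $\E\|\Delta_J\|_F^2\le6mw/\beta_J\le6w/L$. Consequently
\[
\E|\bar F(X_J)-\bar F(X)|\le\sqrt L\,\E\|\Delta_J\|_F\le Cw .
\]
Let $r=w/\sqrt L$. The set $\mathcal C-\mathcal C$ is convex and contains $0$, so $|Gv|\le S_r(1+|v|/r)$ on it. Applying this to the columns of $\sqrt m\,\Delta_J$ gives $\|G\Delta_J\|_F\le S_r(1+\|\Delta_J\|_F/r)$. By~\eqref{eq:S} and Cauchy--Schwarz,
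\[
\E|F(GX_J)-F(GX)|\le Cw\big(1+\sqrt{6/w}\big)\le Cw .
\]
This proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
First consider $n$-point clouds, and take $m=2n$. For $H\in\R^{L\times m}$ define
\[
F(H)^2=\sum_{l=1}^L\W_2\Big(\frac1n\sum_{i\le n}\delta_{\sqrt mH_{li}},\ \frac1n\sum_{i>n}\delta_{\sqrt mH_{li}}\Big)^2,\qquad F\ge0 .
\]
The triangle inequality shows that $F$ is $2$-Lipschitz. If the columns of $\sqrt m\,X$ list the two clouds, then $F(GX)=\sqrt L\,\rho_G$. Also $|\E\rho_G-\rho|\le(\operatorname{Var}\rho_G)^{1/2}\le C/\sqrt L$. Let $Z_n$ be $Z$ restricted to $n$-point clouds. Proposition~\ref{prop} gives
\begin{equation}\label{eq:Zn}
\E Z_n\le C\,\frac{w+n\log(enL)}{\sqrt L},
\end{equation}
and Lemma~\ref{lem:red} proves the statement about clouds.

For general measures, put $\tau^2=36\log(eL)$. Fix $G$ and $\mu$, and let $\mu^n$ be the empirical measure of $n$ independent samples from $\mu$. On $[-\tau,\tau]$ one has $\W_2^2\le2\tau\W_1$, and $\W_1$ is the $L^1$ distance between distribution functions. At each point, an empirical distribution function has mean absolute error at most $1/(2\sqrt n)$. Averaging over the samples only, we get
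\[
\E\big[\rho_G^\tau(\mu,\mu^n)^2+\rho^\tau(\mu,\mu^n)^2\big]\le4\tau^2/\sqrt n .
\]
So some $n$-point cloud in $\M$ is within $2\tau n^{-1/4}$ of $\mu$ in both clipped distances. It may depend on $G$, which is harmless because $Z_n$ is a supremum over all clouds. Do the same for $\nu$. The triangle inequality and~\eqref{eq:clip} give
\[
Z\le Z_n+C\tau n^{-1/4}+C(T_\tau+1)/\sqrt L,\qquad \E T_\tau\le Cw .
\]
Taking $n=\lceil L^{2/5}\rceil$ in~\eqref{eq:Zn} yields $\E Z\le Cw/\sqrt L+CL^{-1/10}\log(eL)$. Lemma~\ref{lem:red} completes the proof.
\end{proof}

\section{Proof of Theorem 3}\label{app:3}
\textbf{Theorem 3} (restated for $D=1$). \emph{With probability at least $c_0$, $d\,\Esq\ge c(w/\sqrt L+w^2/L)$ and $\sqrt d\,\Err\ge cw/\sqrt L$.}

\begin{proof}
Dirac masses suffice. Let $\Sigma=L^{-1}\sum_l\theta_l\theta_l^\top-I_d/d$. Then
\[
\Esq\ge Q:=\sup_{x,y\in\M}|\ip{\Sigma(x-y)}{x-y}| .
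\]
Neither $Q$ nor $w$ changes if we pass to the closure of $\M$. After a rigid motion, we may thus assume $0,e_1\in\M$. We (i) bound the size of a random direction as seen from $\M$, (ii) obtain the term $w/\sqrt L$, and (iii) deduce the remaining claims.

\paragraph{Step (i)}
The seminorm $\|z\|_\M=\sup_{x\in\M}|\ip zx|$ is $1$-Lipschitz, and $\|e_1\|_\M=1$. Let $V$ be a subspace whose standard Gaussian vector $g_V$ satisfies $\gamma:=\E\|g_V\|_\M\ge w/2$. For $u$ uniform on the unit sphere of $V$, polar coordinates and~\eqref{eq:mp} give
\[
\E\|u\|_\M\ge\frac{\gamma}{\sqrt{\dim V}},\qquad \E\|u\|_\M^2\le\frac{\gamma^2+C}{\dim V}\le\frac{C\gamma^2}{\dim V}.
\]
By the Paley--Zygmund inequality,
\begin{equation}\label{eq:pz}
\mathbb P\big(\|u\|_\M\ge cw/\sqrt d\big)\ge c .
\end{equation}
This applies to $V=\R^d$. It also applies to $V=e_1^\perp$ when $w\ge2$, since then $\gamma\ge w-1\ge w/2$.

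\paragraph{Step (ii)}
Write $z=\Sigma e_1=z_1e_1+z_\perp$, with $z_\perp\perp e_1$. Polarization on the points $0,e_1,x$ gives $\|z\|_\M\le3Q/2$. Moreover $|z_1|\le\|z\|_\M$, and so $\|z_\perp\|_\M\le2\|z\|_\M$.

Both $z_1$ and $z_\perp$ are averages of $L$ independent centered terms. The moments of a coordinate of a uniform unit vector give
\[
\E z_1^2=\frac{2(d-1)}{d^2(d+2)L},\quad \E z_1^4\le\frac C{d^4L^2},\quad
\E|z_\perp|^2=\frac{d-1}{d(d+2)L},\quad \E|z_\perp|^4\le\frac C{d^2L^2}.
\]
By Paley--Zygmund, each of the events $|z_1|\ge c/(d\sqrt L)$ and $|z_\perp|\ge c/\sqrt{dL}$ has probability at least $c$.

If $w<2$, we use the first event. If $w\ge2$, we use the second together with~\eqref{eq:pz}: by orthogonal invariance, the direction of $z_\perp$ is uniform in $e_1^\perp$ and independent of its length. In both cases $Q\ge cw/(d\sqrt L)$ with probability at least $c$.

\paragraph{Step (iii)}
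Keeping only the first direction gives $Q\ge\|\theta_1\|_\M^2/L-1/d$. By~\eqref{eq:pz}, there is a universal $C_1$ such that, whenever $w\ge C_1\sqrt L$, we have $Q\ge cw^2/(dL)$ with probability at least $c$. Use this bound when $w\ge C_1\sqrt L$, and Step (ii) otherwise. With $a=w/\sqrt L$, we obtain
\[
d\,\Esq\ge c(a+a^2)
\]
with probability at least a universal $c_0>0$.

Finally, $SW_2\le1/\sqrt d$ implies $d\,\Esq\le\sqrt d\,\Err\,(2+\sqrt d\,\Err)$. On the same event this forces $\sqrt d\,\Err\ge ca$.
\end{proof}

\end{document}
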